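\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\TC}{\mathrm{TC}^0}
\newcommand{\NC}{\mathrm{NC}^1}
\newcommand{\e}{\varepsilon}

\title{The Depth Needed for Neural Network Approximation\\ of Refinable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Refinable functions can be approximated to accuracy $2^{-n}$ by ReLU networks of fixed width and depth $O(n)$. The known arguments that large depth is necessary count linear pieces, and they fail once the network may also use a periodic activation. In this paper, we classify the continuous univariate dyadic refinable functions for which depth can then be traded for width. Remove from the symbol of the mask its largest factor of the form $P(z^2)/P(z)$. If at most two terms remain, then depth $8$ and width $O(n)$ suffice. If three or more remain, then no networks of bounded depth and polynomial width achieve this accuracy, unless the circuit classes $\TC$ and $\NC$ coincide. This holds for all the usual continuous activations and for exponentially large weights. Splines and the Daubechies wavelet with two vanishing moments are of the first kind. All higher Daubechies wavelets, and all symmetric refinable functions other than splines, are of the second. The proof rests on the observation that the group generated by the two cascade matrices contains a hypergeometric group.
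\end{abstract}

\section{Introduction}

A basic problem in Neural Network Approximation is to identify the functions for which depth is essential. Self-similar functions are the standard candidates. We consider a continuous function $\phi\not\equiv0$, supported in $[0,N]$, which is \emph{refinable}:
\begin{equation}\label{refine}
\phi(x)=\sum_{j=0}^Nc_j\phi(2x-j),\quad x\in\R,\qquad c_j\in\R,\quad c_0c_N\ne0.
\end{equation}
Daubechies et al.\ \cite{DDD} proved that the $n$-th cascade iterate for \eqref{refine} is the output of a ReLU network of fixed width and depth $O(n)$. Under the usual convergence conditions, such networks therefore approximate $\phi$ to accuracy $2^{-n}$. Their theorem has since been extended to nonstationary matrix masks \cite{LW} and to general lattices and dilations \cite{GB}.

The papers \cite{LW,GB} also show that linear depth is optimal at fixed width in the worst case. As in \cite{Te}, the reason is that a univariate ReLU network of width $W$ and depth $L$ has at most $(W+1)^L$ linear pieces. This obstruction depends on the activation. Networks used to represent signals and shapes commonly contain sine nodes \cite{Si,Ta}, and one such node oscillates as often as we like. For example, the Weierstrass function is approximated to accuracy $2^{-n}$ by a single layer of $O(n)$ sines. We therefore ask which refinable functions need depth \emph{regardless of the activation}. The answer can be read off the mask.

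For a finite set $\cA$ of activations, let $\Upsilon^{W,L}(\cA)$ be the set of outputs of fully connected networks with $L$ hidden layers of width $W$, where each hidden node applies a member of $\cA$. Our constructions use
$$\cA_0:=\{\mathrm{ReLU},\sin,\tanh\}.$$
Our lower bound allows all \emph{tame} activations, defined in \S\ref{S:circuits}. These include $\cA_0$, powers of ReLU, the triangular wave, the Gaussian, softplus and GELU. A sequence of networks $(S_n)$ is \emph{polynomial} if $S_n$ has width $n^{O(1)}$ and real parameters of absolute value at most $2^{n^{O(1)}}$. Some bound on the parameters is needed, since otherwise a fixed architecture with suitable elementary activations approximates every continuous function \cite{Ya}.

Let $c(z):=\sum_jc_jz^j$. Let $P$ be the polynomial of largest degree such that $P(0)=1$ and $P(z^2)$ divides $c(z)P(z)$. It is unique by Lemma \ref{L:reduce}. The \emph{reduced symbol} of $\phi$ is
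\begin{equation}\label{defq}
q(z):=\frac{c(z)P(z)}{P(z^2)}=\sum_{j=0}^rq_jz^j,\qquad r:=\deg q.
\end{equation}
In the classical examples, $P=(1-z)^M$ and $q$ is what remains of $c$ after all factors $1+z$ are removed. Our main result is the following.

\begin{theorem}\label{T:main}
Let $\phi$ be as in \eqref{refine}, with reduced symbol $q$.
\begin{enumerate}
\item[\rm(i)] If $q$ has at most two nonzero coefficients, there is a polynomial sequence $S_n\in\Upsilon^{Cn,8}(\cA_0)$ with $\|\phi-S_n\|_{C(\R)}\le2^{-n}$.
\item[\rm(ii)] For every $q$, the same accuracy is achieved by a polynomial sequence of $\cA_0$-networks of width $O(n)$ and depth $O(\log n)$. It is also achieved by a polynomial sequence of depth $O(\log n/\log\log n)$.
\item[\rm(iii)] Suppose that $q$ has at least three nonzero coefficients. Let $\cA$ be a finite set of tame activations, and let $I\subset[0,1]$ be an interval of positive length. Suppose that a polynomial sequence of $\cA$-networks $S_n$, of depths $L_n\ge1$, satisfies $\|\phi-S_n\|_{L_1(I)}\le2^{-n}$. Then there is an integer $C$ such that, for each integer $s\ge2$, every Boolean formula of depth at most $\log_2s$ is computed by a threshold circuit of size $s^{O(1)}$ and depth $O(L_{s^C})$.
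\end{enumerate}
\end{theorem}

When $L_n$ is bounded, the conclusion of (iii) is that the nonuniform classes $\TC$ and $\NC$ are equal. It is a standard conjecture that they are different.

\begin{cor}\label{C:main}
Assume that $\TC\ne\NC$. Then $\phi$ is uniformly approximated to accuracy $2^{-n}$ by a polynomial sequence of bounded depth, over some finite set of tame activations, if and only if its reduced symbol has at most two nonzero coefficients.
\end{cor}

An assumption of this type cannot be removed without settling a major problem of circuit complexity, see Remark \ref{R:barrier}. By (iii), reducing the depth in (ii) to $o(\log n/\log\log n)$ for a single $\phi$ with three or more terms in $q$ would improve the classical depth reduction for all of $\NC$ \cite{CSV}. Note also that smoothness does not help. The rough Daubechies function with two vanishing moments falls under (i), while its successors, which become arbitrarily smooth, fall under (iii).

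The link between nonsolvable groups and depth is due to Barrington \cite{Bar}. It has been developed for word problems in linear groups \cite{Ro,KL} and for the simulation of finite automata by transformers \cite{Liu}. Threshold circuits are related to depth separation for networks in \cite{VRPS}. We follow these ideas, and two further steps are needed. The first is to find exactly when the cascade matrices generate a solvable group. This is Theorem \ref{T:group}, which may be of independent interest. The second is needed because values of $\phi$ only give approximate products of these matrices, with no inverses among the factors, and the entries are arbitrary real numbers. We show how to recover exact computations over a finite field from such data.

Section \ref{S:prelim} collects the facts that we need about refinement and circuits. Theorem \ref{T:main} is proved in Section \ref{S:main} and applied to wavelets and subdivision in Section \ref{S:wavelets}.

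\section{Preliminaries}\label{S:prelim}

\subsection{The reduced symbol}

Let $a$ be a polynomial with $a(0)\ne0$. We say that $E\in\C[z]$ \emph{reduces} $a$ if $E(0)=1$ and $E(z^2)$ divides $a(z)E(z)$. This forces $\deg E\le\deg a$. We call $a$ \emph{reduced} if only $E=1$ reduces it. Such factorizations are familiar from the study of linear independence and of invariant subspaces of cascade matrices \cite{JW,Pr}.

\begin{lemma}\label{L:reduce}
{\rm(i)} Every polynomial that reduces $c$ divides $P$. In particular, $P$ is unique, and $P$ and $q$ are real.

{\rm(ii)} If $E$ reduces $c$, then $c(z)E(z)/E(z^2)$ is reduced if and only if $E=P$.

{\rm(iii)} If $a$ is reduced, then $a(-1)\ne0$, and $a(z)$ and $a(-z)$ are coprime.

{\rm(iv)} If $a(z)$ and $a(-z)$ are coprime and $a$ vanishes at no root of unity, then $a$ is reduced.
\end{lemma}

\begin{proof}
Least common multiples commute with the substitution $z\mapsto z^2$. Hence the least common multiple of two polynomials that reduce $c$ also reduces $c$. This gives the divisibility and uniqueness in (i), and $P$ is real because its conjugate also reduces $c$. Part (ii) follows, since $E'$ reduces $c(z)E(z)/E(z^2)$ exactly when $EE'$ reduces $c$.

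If $a(-1)=0$, then $1-z$ reduces $a$. If $a(\zeta)=a(-\zeta)=0$, then $1-z/\zeta^2$ reduces $a$. This proves (iii).

For (iv), let $Z$ be the zero set of a nonconstant $E$ that reduces $a$. Both square roots of a point of $Z$ are zeros of $aE$. At most one of them is a zero of $a$, so one lies in $Z$. Since $Z$ is finite, squaring permutes $Z$, and $Z$ consists of roots of unity of odd order. For $\zeta\in Z$, the point $-\zeta$ is a zero of $E(z^2)$ which is not in $Z$. Thus $a(-\zeta)=0$, a contradiction.
\end{proof}

Write $P(z)=\sum_jP_jz^j$ and $1/P(z)=\sum_{j\ge0}\pi_jz^j$, and define
$$F(x):=\sum_{j\ge0}\pi_j\phi(x-j),\qquad\text{so that}\qquad\phi(x)=\sum_jP_jF(x-j).$$
The sum defining $F$ is locally finite. The function $F$ vanishes on $(-\infty,0]$ and grows at most exponentially.

\begin{lemma}\label{L:F}
We have $F(x/2)=\sum_jq_jF(x-j)$ and $q(1)\ne0$. Moreover, $F$ is a polynomial on $[r,\infty)$.
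\end{lemma}

\begin{proof}
Let a tilde denote the Laplace transform. Then $\tilde F(\zeta)=\tilde\phi(\zeta)/P(e^{-\zeta})$ extends meromorphically to $\C$, and \eqref{refine} and \eqref{defq} give $2\tilde F(2\zeta)=q(e^{-\zeta})\tilde F(\zeta)$. This is the stated equation for $F$. Choose $k\in\Z$ so that $\zeta^k\tilde F(\zeta)\to\gamma\ne0$ as $\zeta\to0$. Then $q(1)=2^{1-k}$, and
$$\zeta^k\tilde F(\zeta)=\gamma\prod_{i\ge1}\frac{q(e^{-\zeta/2^i})}{q(1)}.$$
Such a product is the transform of a distribution supported in $[0,r]$, see \cite[Lemma 6.2.2]{D}. Hence $F$ or one of its derivatives vanishes on $(r,\infty)$.
\end{proof}

\subsection{The cascade algorithm}

For a polynomial $a$, define linear maps $T_0^a,T_1^a$ on $\C[z]$ by
\begin{equation}\label{defT}
a(z)h(z)=(T_0^ah)(z^2)+z\,(T_1^ah)(z^2).
\end{equation}
They preserve the polynomials of degree less than $\deg a$. On that space, their matrices in the monomial basis are the cascade matrices $(a_{2i-j})$ and $(a_{2i+1-j})$ of \cite{DL}, with indices starting from $0$. For a binary word $w=w_1\dots w_m$ of length $|w|=m$, we put
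$$T_w^a:=T^a_{w_1}\cdots T^a_{w_m},\qquad x_w:=\sum_{i=1}^mw_i2^{-i}.$$

For $y\le1$, consider the polynomial $\Phi_y(z):=\sum_{j\ge0}\phi(y+j)z^j$. Equation \eqref{refine} says that
\begin{equation}\label{onestep}
c(z)\Phi_y(z)=\Phi_{y/2}(z^2)+z\,\Phi_{(y+1)/2}(z^2).
\end{equation}
Iteration gives the cascade algorithm
\begin{equation}\label{cascade}
T_w^c\Phi_y=\Phi_{x_w+2^{-|w|}y},\qquad y\le1.
\end{equation}

We shall use the known fact that $\phi$ is H\"older continuous with some exponent $\kappa>0$. To see this, note that the functions $1$ and $\phi(\cdot+j)$ span a finite-dimensional subspace of $C[0,1]$, which is invariant under $g\mapsto g(\cdot/2)$ and $g\mapsto g((\cdot+1)/2)$. Its elements of oscillation at most one are equicontinuous. So, for some $\ell$, restriction to any dyadic interval of length $2^{-\ell}$ at least halves the oscillation of every element, and this can be iterated.

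\subsection{Formulas, circuits and activations}\label{S:circuits}

A \emph{formula} is built from Boolean variables $\xi_i$ by negations and binary conjunctions. A \emph{threshold circuit} has negations and AND, OR and majority gates of unbounded fan-in. The class $\NC$ consists of the sequences of Boolean functions with formulas of logarithmic depth. The class $\TC\subset\NC$ consists of those with threshold circuits of bounded depth and polynomial size. No uniformity is assumed. Comparison and division of $m$-bit integers, and the sum and product of $m$ such integers, are all in $\TC$, see \cite{HAB}.

We call $\sigma:\R\to\R$ \emph{tame} if it has the following two properties:
\begin{itemize}
\item $|\sigma(y)-\sigma(y')|\le C(1+|y|+|y'|)^C|y-y'|$ for some $C$;
\item threshold circuits of bounded depth and size $m^{O(1)}$ compute $\sigma(y)$ to accuracy $2^{-m}$ for all $y\in2^{-m}\Z\cap[-2^m,2^m]$.
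\end{itemize}
By the facts just quoted, the second property holds if $\sigma$ can be approximated to accuracy $2^{-m}$ on $[-2^m,2^m]$ by a piecewise polynomial with $m^{O(1)}$ pieces, degree $m^{O(1)}$ and coefficients bounded by $2^{m^{O(1)}}$. For periodic $\sigma$, it is enough to have this on one period. This covers the activations listed in the introduction. For the nonperiodic analytic ones, use Taylor polynomials on short intervals in $[-Cm,Cm]$ and the affine asymptotes outside.

\section{Proof of the main theorem}\label{S:main}

The first two subsections prove (i) and (ii). The remaining ones show how to evaluate an arbitrary formula from a bounded number of values of $\phi$, and deduce (iii).

\subsection{Computing bits and products}

Let $\rho(y):=y_+-(y-1)_+$. The next lemma combines bit extraction by a periodic activation (compare \cite{YZ}) with the median device of \cite{LSYZ}.

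\begin{lemma}\label{L:bits}
Let $g$ be H\"older continuous on $[0,1]$ with exponent $\kappa$. Suppose that an $\cA_0$-network $\Psi$ of width $W$ and depth $L$ satisfies $|\Psi(w)-g(x_w)|\le\e$ for all $w\in\{0,1\}^m$. Then $g$ is uniformly approximated to accuracy $\e+O(2^{-\kappa m})$ by an $\cA_0$-network of width $O(W+m)$ and depth $L+4$. The added parameters are $O(2^m)$.
\end{lemma}

\begin{proof}
Call $y\in[0,1)$ good if its distance from $2^{-m}\Z$ is at least $2^{-m-3}$. For good $y$ and $1\le i\le m$, we have $|\sin(2^i\pi y)|\ge2^{-m-1}$, and the $i$-th bit of $y$ is $\rho(-2^{m+1}\sin(2^i\pi y))$. This takes two layers.

Given $x\in[0,1]$, the three points $(1-2^{-m})x+\nu2^{-m}/3$, $\nu=0,1,2$, lie in $[0,1)$ and are within $2^{-m}$ of $x$. At least two of them are good. We apply the two layers and then $\Psi$ to each point. At least two of the outputs are within $\e+O(2^{-\kappa m})$ of $g(x)$, and hence so is the median. The median of three numbers is their sum minus their maximum and minimum, which takes two ReLU layers.
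\end{proof}

As in \cite{LTR}, a product of $k$ numbers can be approximated in one layer of $2^k$ nodes. Indeed,
\begin{equation}\label{product}
\prod_{i=1}^k\frac{\sin\delta y_i}{\delta}=(2\delta)^{-k}\sum_{\epsilon\in\{\pm1\}^k}\cos\Big(\sum_{i=1}^k\epsilon_i(\delta y_i-\pi/2)\Big).
\end{equation}
If $Y\ge1$ and all $|y_i|\le Y$, the left side differs from $y_1\cdots y_k$ by at most $k\delta^2Y^{k+2}$.

\subsection{Networks of small depth}\label{S:upper}

In both constructions, $m$ is a sufficiently large constant multiple of $n$.

\begin{proof}[Proof of Theorem \ref{T:main}{\rm(i)}]
Write $q(z)=\alpha+\beta z^k$ with $k\ge1$, allowing $\beta=0$. Here $\alpha=c_0\ne0$. By Lemma \ref{L:F}, the locally H\"older function $g(x):=F(kx)$ vanishes for $x\le0$, is a polynomial for $x\ge1$, and satisfies $g(x/2)=\alpha g(x)+\beta g(x-1)$. Thus, with the polynomial $h(x):=\alpha g(x+1)$,
$$g(x/2)=\alpha g(x),\qquad g((x+1)/2)=\beta g(x)+h(x),\qquad x\in[0,1].$$
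Let $\gamma:=\beta/\alpha$. Iterating and using $g(0)=0$, we obtain for $w\in\{0,1\}^m$
\begin{equation}\label{derham}
g(x_w)=\sum_{i=1}^m\alpha^{i-1}\gamma^{u_i}w_i\,h(y_i),\qquad u_i:=\sum_{j<i}w_j,\quad y_i:=\sum_{j>i}w_j2^{i-j},
\end{equation}
where $0^0=1$. Both $u_i$ and $y_i$ are linear in $w$.

If $\gamma=0$, then $\gamma^{u_i}=(1-u_i)_+$. Otherwise, $\gamma^{u_i}$ equals $e^{u_i\log|\gamma|}$, multiplied by $\cos\pi u_i$ when $\gamma<0$. For every $M$, the function $\frac12e^M(1+\tanh\frac{y-M}2)$ differs from $e^y$ by at most $e^{2y-M}$. Hence one layer of $O(m)$ nodes provides all factors in \eqref{derham}. After expanding $h$, the sum consists of $O(m)$ products with a bounded number of factors each. A second layer of $O(m)$ nodes computes them by \eqref{product}. Accuracy $2^{-m}$ requires only $M=O(m)$ and $\delta=2^{-O(m)}$. By Lemma \ref{L:bits}, $g$ is approximated on $[0,1]$ with six layers.

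Finally, $\phi(x)=\sum_jP_j\,g((\bar x-j)/k)$, where $\bar x:=N\rho(x/N)$, and
$$g(y)=g(\rho(y))+\alpha^{-1}h((y-1)_+)-g(1),\qquad y\in\R.$$
Two initial ReLU layers compute the required arguments. The polynomial terms have bounded arguments and are computed in parallel by \eqref{product}. The total depth is $8$, and all parameters are $2^{O(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}{\rm(ii)}]
By \eqref{cascade}, $\phi(x_w+j)$ is the $j$-th coefficient of $T_w^c\Phi_0$. Each of the $N\times N$ matrices $T_{w_i}^c$ is an affine function of $w_i$. We multiply them along a $k$-ary tree, where $2\le k\le\log_2m$, expanding each $k$-fold matrix product into scalar products and using \eqref{product}. This takes $\lceil\log_km\rceil$ layers of width $O(m(2N)^k)$.

The exact intermediate entries are $2^{O(m)}$, and each layer magnifies errors by at most $2^{O(mk)}$. Hence $\delta=2^{-O(m^2)}$ gives accuracy $2^{-m}$. We apply Lemma \ref{L:bits} to each $\phi(\cdot+j)$ and use
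$$\phi(x)=\sum_{j=0}^{N-1}\big[\phi(j+\rho(x-j))-\phi(j)\big].$$
The choices $k=2$ and $k=\lfloor\log_2m\rfloor$ give the two assertions.
\end{proof}

\subsection{The group of the cascade matrices}

From now on $r\ge1$, and $T_0,T_1$ denote the maps $T_0^q,T_1^q$ on the space $\Pi$ of complex polynomials of degree less than $r$. We use two classical theorems, see \cite[Chapter 3]{We}.
\begin{itemize}
\item (Lie--Kolchin--Mal'cev) A solvable subgroup of $\GL_r(\C)$ has a triangularizable subgroup of finite index.
\item (Zassenhaus) There is $d(r)$ such that every solvable subgroup of $\GL_r$, over any field, has derived length at most $d(r)$.
\end{itemize}

\begin{theorem}\label{T:group}
The maps $T_0,T_1$ are invertible and have no common invariant subspace other than $0$ and $\Pi$. If $q$ has two nonzero coefficients, the group $G$ that they generate is solvable. If $q$ has at least three, then $G$ has no solvable subgroup of finite index.
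\end{theorem}

We shall find two companion matrices in $G$. Groups generated by such a pair occur as monodromy groups of hypergeometric equations, and our two cases below follow the analysis of imprimitive hypergeometric groups in \cite{BH}.

\begin{proof}
By Lemmas \ref{L:reduce} and \ref{L:F}, $q$ is real and reduced, $q(\pm1)\ne0$, and $q(z)$ and $q(-z)$ are coprime. If $T_0h=0$ or $T_1h=0$ for some $h\in\Pi$, then $q(z)h(z)=\pm q(-z)h(-z)$. So $q(-z)$ divides $h$, and $h=0$. This proves invertibility.

Define polynomials of degree $r$ by $f_1(z):=q(-z)$ and $f_2(z^2):=q(z)q(-z)$. Let $A$ and $B$ be multiplication by $z$ on $\Pi$ modulo $f_1$ and $f_2$, respectively. Writing $Ah=zh-\mu f_1$ with $\mu\in\C$, we get from \eqref{defT}
$$q(z)(Ah)(z)=z^2(T_1h)(z^2)-\mu f_2(z^2)+z\,(T_0h)(z^2).$$
The odd and even parts give $T_1A=T_0$ and $T_0A=BT_1$. Therefore
\begin{equation}\label{AB}
A=T_1^{-1}T_0\in G,\qquad B=T_1A^2T_1^{-1}\in G.
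\end{equation}

A nonzero subspace invariant under $G$ is invariant under $A$, so it is an ideal of $\C[z]/(f_1)$. It thus consists of the multiples in $\Pi$ of some $E\in\Pi$ which divides $f_1$ and has $E(0)=1$. Since $E$ divides $T_0E$ and $T_1E$, \eqref{defT} shows that $E$ reduces $q$. Hence $E=1$, and the subspace is $\Pi$.

Suppose that $q=\alpha+\beta z^r$. Then $r$ is odd, and $T_\epsilon z^j$ is a multiple of the monomial $z^i$ with $2i+\epsilon\equiv j\pmod r$. So $G$ maps to the affine group of $\Z/r\Z$ with a diagonal kernel, and $G$ is solvable.

Now suppose that $q$ has at least three nonzero coefficients, and put $R:=A^{-1}B$. The polynomials $f_1$ and $f_2$ are not proportional, since otherwise $f_1/f_1(0)$ would reduce $q$. Hence $B-A$ has rank one, and its kernel consists of the polynomials of degree at most $r-2$. On this kernel $A$ raises the degree. Together with \eqref{AB}, this gives
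\begin{equation}\label{R}
\begin{gathered}
\operatorname{rank}(R-\Id)=1,\qquad\det R=\det A,\\
\ker(R-\Id)\text{ contains no nonzero $A$-invariant subspace.}
\end{gathered}
\end{equation}

Assume that $G$ has a solvable subgroup of finite index. Then it has a triangularizable normal subgroup $H$ of finite index. The group $G$ permutes the joint eigenspaces $V_1,\dots,V_k$ of $H$. By irreducibility, it does so transitively, and $\Pi=V_1\oplus\dots\oplus V_k$. Every element of $G$ has a positive power which is a scalar on each $V_i$. In particular $R$ is not unipotent, so $\det R\ne1$ by \eqref{R}.

\emph{Case 1: $R$ moves some $V_i$.} Then $R-\Id$ is injective on $V_i$. So $V_i$ is a line, and hence all the $V_j$ are lines. The fixed space of $R$ has dimension $r-1$, and this is at most the number of cycles of the permutation induced by $R$. That permutation is therefore a transposition. By \eqref{AB}, $B$ induces an even permutation, so $A$ induces an odd one. Thus $A$ has a cycle of even length $\ell$, and its characteristic polynomial has a factor $z^\ell-\gamma$. This polynomial is proportional to $q(-z)$, which contradicts the coprimality of $q(z)$ and $q(-z)$.

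\emph{Case 2: $R$ preserves every $V_i$.} Then $R$ is the identity on all of them except one, say $V_1$. By \eqref{R}, every cycle of the permutation induced by $A$ contains $V_1$. So there is just one cycle, and the characteristic polynomial of $A$ is $\det(z^k\Id-A^k|_{V_1})$. It has at least three terms, so $\dim V_1\ge2$.

If $g\in G$ preserves $V_1$, the eigenvalues of $g|_{V_1}$ all have the same modulus, because a power of $g|_{V_1}$ is a scalar. For $g=R$, one of these eigenvalues is $1$, so $|\det A|=|\det R|=1$. For $g=A^k$, we find that the zeros of $q(-z)$ have a common modulus, which must then be $1$. Since $q$ is real and $q(\pm1)\ne0$, these zeros come in conjugate pairs. Hence $\det R=\det A=1$, a contradiction.
\end{proof}

\subsection{Cascade products are combinations of values of $\phi$}

Let $I\subset[0,1]$ be an interval of positive length, and let $I'$ be its middle third.

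\begin{lemma}\label{L:sample}
For each $m$, there are affine functions $\lambda_1,\dots,\lambda_{J_0}$ which map $\{0,1\}^m$ into $I'$, such that every entry of $T_w$, $w\in\{0,1\}^m$, is a linear combination of the numbers $\phi(\lambda_\nu(w))$. The number $J_0$ and the real coefficients of these combinations do not depend on $m$ or $w$.
\end{lemma}

\begin{proof}
Since $z\Phi_y=\Phi_{y-1}$, the real span of the $\Phi_y$, $y\le1$, is a nonzero ideal of $\R[z]$. Let $E$ generate it. By \eqref{onestep}, $E(z^2)$ divides each $c\Phi_y$, and hence it divides $cE$. As $c(0)\ne0$, this forces $E(0)\ne0$. Lemma \ref{L:reduce}(i) now shows that $E$ divides $P$. So $P$ is a finite sum $\sum_\nu\gamma_\nu\Phi_{y_\nu}$.

From \eqref{defq} and \eqref{defT}, we have $T^c_\epsilon(Ph)=P\,T_\epsilon h$ for $h\in\Pi$. We apply $T_w^c$ to the representation of $P$, use \eqref{cascade}, and set $z=0$. For every word $w$, this gives
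\begin{equation}\label{sample}
(T_w1)(0)=\sum_\nu\gamma_\nu\,\phi(x_w+2^{-|w|}y_\nu).
\end{equation}

Choose a word $u_0$ such that all sample points in \eqref{sample} lie in $I'$ whenever $w$ begins with $u_0$. By Theorem \ref{T:group}, the vectors $T_v1$ span $\Pi$ as $v$ ranges over all words. The functionals $h\mapsto(T_{u_0}T_uh)(0)$ span the dual of $\Pi$ as $u$ ranges over all words, since their common kernel is a proper invariant subspace. Hence each entry of $T_w$ is a fixed linear combination of the numbers $(T_{u_0uwv}1)(0)$, for finitely many fixed $u$ and $v$. We apply \eqref{sample} to these words. For fixed $|w|$, the sample points are affine in $w$.
\end{proof}

\subsection{Computing formulas over a finite field}

A \emph{program} is a word $w(\xi)$ of fixed length, each letter of which is one of $0$, $1$, $\xi_i$, $1-\xi_i$. We need a version of Barrington's construction \cite{Bar} which uses no inverses and is uniform in the field. It relies on the following results.

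\begin{enumerate}
\item[(F1)] \cite[Theorem 0.2]{LP} A finite subgroup $\Gamma$ of $\GL_r$ over any field has normal subgroups $\Gamma_2\subset\Gamma_1$ such that $[\Gamma:\Gamma_1]$ is bounded in terms of $r$, the group $\Gamma_2$ is solvable, and $\Gamma_1/\Gamma_2$ is a possibly empty direct product of nonabelian simple groups of Lie type.
\item[(F2)] \cite{PS,BGT} Every connected undirected Cayley graph of a finite simple group $S$ of Lie type has diameter $O((\log|S|)^C)$, with constants depending only on the rank.
\item[(F3)] \cite{BS,Do} Suppose that all connected undirected Cayley graphs of each of $k$ nonabelian finite simple groups have diameter at most $d$. Then those of their direct product have diameter bounded by a fixed polynomial in $k$ and $d$.
\item[(F4)] \cite{Ba} If an undirected Cayley graph of a finite group $S$ has diameter $d$, then each element is a product of $O(d^2\log^3|S|)$ generators, without inverses.
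\item[(F5)] \cite{LOST} Every element of a nonabelian finite simple group is a commutator.
\end{enumerate}

\begin{lemma}\label{L:program}
There are numbers $J_1,C$ and integer polynomials $Q_1,\dots,Q_{r^2}$ in the entries of $J_1$ matrices, all depending only on $r$, with the following property. Let $\F$ be a finite field, and let $g_0,g_1\in\GL_r(\F)$ generate a nonsolvable group. For $s\ge2$ and each formula $f$ of depth at most $\log_2s$, there are programs $w^1,\dots,w^{J_1}$ of length at most $(s\log_2|\F|)^C$ such that
$$f(\xi)=0\iff Q_i(g_{w^1(\xi)},\dots,g_{w^{J_1}(\xi)})=0\ \text{ for all }i.$$
Here $g_w:=g_{w_1}\cdots g_{w_{|w|}}$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $r$. Let $\Gamma$ be the group generated by $g_0,g_1$. We first find a subgroup $H$ of bounded index and a solvable normal subgroup $K$ of $H$ such that $H/K$ is a nonempty product of nonabelian simple groups, each of bounded order or of Lie type and bounded rank.

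If $\Gamma_1\ne\Gamma_2$ in (F1), take $H=\Gamma_1$ and $K=\Gamma_2$. To bound the ranks, note that a group of Lie type of large rank has a large symmetric group as a section, through its Weyl group. It therefore has a section which is a $2$-group of large derived length. This section is a quotient of a $2$-subgroup of $\Gamma$, so the theorem of Zassenhaus gives the bound. If $\Gamma_1=\Gamma_2$, let $H$ be minimal among the nonsolvable subgroups containing $\Gamma_1$, and let $K\supset\Gamma_1$ be a maximal proper normal subgroup of $H$. Then $K$ is solvable, and $H/K$ is nonabelian simple of bounded order.

The directed graph of the action of $g_0,g_1$ on the cosets of $H$ is strongly connected. So each coset can be reached from $H$, and can reach $H$, by a word of length less than $[\Gamma:H]$. Each Schreier generator of $H$ is then a quotient of two elements $g_w\in H$ with $|w|<2[\Gamma:H]$. Hence these elements generate $H$. The group $H/K$ has at most $\log_2|\Gamma|\le r^2\log_2|\F|$ simple factors. By (F2)--(F4), each of its elements is represented by some $g_w\in H$ with $|w|\le\ell:=(2\log_2|\F|)^{O(1)}$.

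For $g\in H/K$, say that a program \emph{computes} $(f,g)$ if its value always lies in $H$ and has image $g^{f(\xi)}$ in $H/K$. By (F5), we can write $g=aba^{-1}b^{-1}$. We build such programs by induction on $f$.
\begin{itemize}
\item For $f=\xi_i$, fix words for $a,b,a^{-1},b^{-1}$. Concatenate them in this order when $\xi_i=1$, and in the order $a,a^{-1},b,b^{-1}$ when $\xi_i=0$. The two words have equal length, so together they form a program.
\item For $\neg f$, follow the program for $(f,g^{-1})$ by a word for $g$.
\item For $f_1\wedge f_2$, concatenate the programs for $(f_1,a)$, $(f_2,b)$, $(f_1,a^{-1})$, $(f_2,b^{-1})$.
\end{itemize}
For a formula of depth at most $\log_2s$, the length is at most $4s^2\ell$.

Let $\Omega$ be the balanced iterated commutator of $J_1:=2^{d(r)}$ variables. By (F5), there are $a_1,\dots,a_{J_1}\in H/K$ with $\Omega(a_1,\dots,a_{J_1})\ne1$. Let $w^j$ compute $(f,a_j)$, and consider $\Omega(g_{w^1(\xi)},\dots,g_{w^{J_1}(\xi)})$. If $f(\xi)=1$, it is not the identity. If $f(\xi)=0$, all its arguments lie in $K$, so it is the identity by the theorem of Zassenhaus. We take the $Q_i$ to be the entries of $\Omega-\Id$, multiplied by powers of the determinants of the arguments to clear denominators.
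\end{proof}

\subsection{From real numbers to a finite field}

The \emph{size} of an integer polynomial $h$ is the larger of $\deg h$ and $\log_2\|h\|_1$, where $\|h\|_1$ is the sum of the absolute values of its coefficients. The next lemma finds a point over a finite field which satisfies exactly the relations that a given real point nearly satisfies. For an algebraic point, it follows from Liouville's inequality with a field independent of $s$.

\begin{lemma}\label{L:special}
Let $t\in\R^{r+1}$ and $C_0\ge1$, and let $\Delta\in\Z[X_0,\dots,X_r]$ satisfy $\Delta(t)\ne0$. There is $C$ such that, for each $s\ge2$, there are a finite field $\F$ with $\log_2|\F|\le s^C$ and a point $\bar t\in\F^{r+1}$ with the following properties. First, $\Delta(\bar t)\ne0$. Second, $h(\bar t)=0$ for every integer polynomial $h$ of size at most $(s\log_2|\F|)^{C_0}$ with $|h(t)|\le2^{-s^C}$.
\end{lemma}

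\begin{proof}
Suppose not. For each $j\ge1$, choose $s=s_j$ for which the assertion fails with $C=j$. The objects below are sequences indexed by $j$, and implied constants do not depend on $j$. Call an integer polynomial \emph{moderate} if its size is at most $s^{O(1)}$. Call a number \emph{negligible} if, for every $C$, its absolute value is at most $2^{-s^C}$ for all large $j$.

A tuple $t'$ of coordinates of $t$ is \emph{free} if no nonzero moderate polynomial is negligible at $t'$ along any subsequence. A free tuple is algebraically independent, and
\begin{equation}\label{free}
|b(t')|\ge2^{-s^{O(1)}}\quad\text{for each nonzero moderate }b.
\end{equation}
The empty tuple is free. We go through the coordinates, adjoining one if the tuple stays free, and otherwise passing to a subsequence along which a relation holds. We end with a free tuple $t'$ and, for each remaining coordinate $t_i$, a nonzero moderate polynomial $g_i(X',Y)$ such that $g_i(t',t_i)$ is negligible.

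Let $d_i$ be the degree of $g_i$ in $Y$, and let $a_i(X')$ be its leading coefficient. By \eqref{free}, $d_i\ge1$ for large $j$. Factoring $g_i(t',\cdot)$ over $\C$ and applying \eqref{free} to $a_i$, we find a zero $t_i^*$ for which $t_i-t_i^*$ is negligible. Let $t^*$ consist of $t'$ and the $t_i^*$. Then $h(t)-h(t^*)$ is negligible for each moderate $h$.

Put $a:=\prod_ia_i(t')$ and $\beta_i:=at_i^*$. Each $\beta_i$ is a zero of $\tilde g_i(t',\cdot)$ for a moderate polynomial $\tilde g_i$ which is monic of degree $d_i$ in $Y$. Let $\cO\subset\C$ be the ring generated by $t'$ and the $\beta_i$. For moderate $h\neq0$, the number
$$y:=a^{1+\deg h}h(t^*)\in a\cO$$
is the value at $(t',\beta)$ of a moderate polynomial. Multiplication by that polynomial acts on the free $\Z[X']$-module $\Z[X',(Y_i)]/(\tilde g_i(X',Y_i))$, of rank $d:=\prod_id_i\le s^{O(1)}$. Its matrix is obtained by substituting for each $Y_i$ a companion matrix tensored with identities. So its entries have size $s^{O(1)}$, and its characteristic polynomial is moderate. This polynomial vanishes at $(t',y)$. When $y\ne0$, we divide out a power of $y$ and obtain a moderate relation
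\begin{equation}\label{relation}
y^e+b_{e-1}(t')y^{e-1}+\dots+b_0(t')=0,\qquad b_0\ne0.
\end{equation}
By \eqref{free}, $|y|\ge2^{-s^{O(1)}}$, and so $|h(t^*)|\ge2^{-s^{O(1)}}$. We conclude that
\begin{equation}\label{exact}
h\text{ moderate and }h(t)\text{ negligible}\quad\Longrightarrow\quad h(t^*)=0\text{ for all large }j.
\end{equation}

Now take $h=\Delta$, for which $y\ne0$ when $j$ is large. Choose a prime $p\le2^{s^{O(1)}}$ larger than $\deg b_0$ and $\|b_0\|_1$. Then $b_0$ is nonzero at some point over $\F_p$. This point defines a homomorphism $\Z[t']\to\F_p$, which extends by integrality to $\psi:\cO\to\overline{\F}_p$. The image is a field $\F$ with at most $p^d$ elements. By \eqref{relation}, $y$ divides $b_0(t')$ in $\cO$, so $\psi(y)\ne0$ and $\psi(a)\ne0$. Hence $\psi$ extends to $\cO[1/a]$, and $\bar t:=\psi(t^*)$ satisfies $\Delta(\bar t)\ne0$.

We have $\log_2|\F|\le s^{O(1)}\le s^j$ for large $j$. By the choice of $s_j$, there is then a moderate $h$ with $|h(t)|\le2^{-s^j}$ and $\psi(h(t^*))=h(\bar t)\ne0$. This contradicts \eqref{exact}.
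\end{proof}

To recover $h(\bar t)$ from $h(t)$, we use a quantitative form of Kronecker's theorem, proved by the method of \cite{BJ}. We write $\langle y\rangle$ for the distance from $y$ to $\Z$.

\begin{lemma}\label{L:kronecker}
Let $\omega,\beta\in\R^M$, $0<\e<1$, $\eta>0$ and $K:=\lceil M^2\e^{-4}\rceil$. Suppose that $k\cdot\beta\in\Z$ whenever $k\in\Z^M$, $\|k\|_\infty\le K$ and $|k\cdot\omega|\le\eta$. Then there is a real $\theta$ with $|\theta|\le\Theta:=(2K+1)^M/\eta$ such that $\langle\theta\omega_i-\beta_i\rangle\le\e$ for all $i$.
\end{lemma}

\begin{proof}
Consider
$$U(\theta):=\prod_{i=1}^M\cos^{2K}\pi(\theta\omega_i-\beta_i)=\sum_{\|k\|_\infty\le K}u_k\,e^{2\pi\mathrm i(\theta k\cdot\omega-k\cdot\beta)}.$$
Here $u_k\ge0$, $\sum u_k=1$ and $u_0\ge(2K+1)^{-M}$. The mean of $U$ with respect to the density $\Theta^{-1}(1-|\theta|/\Theta)_+$ is
$$\sum_ku_k\,e^{-2\pi\mathrm ik\cdot\beta}\Big(\frac{\sin\pi\Theta k\cdot\omega}{\pi\Theta k\cdot\omega}\Big)^2\ge u_0-(\pi\Theta\eta)^{-2}\ge\tfrac12(2K+1)^{-M},$$
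because the terms with $|k\cdot\omega|\le\eta$ are nonnegative. Choose $\theta\in[-\Theta,\Theta]$ at which $U$ is at least this large. Since $\cos^2\pi y\le e^{-\pi^2\langle y\rangle^2}$, we get
$$\pi^2K\langle\theta\omega_i-\beta_i\rangle^2\le M\log(2K+1)+\log2\le3M\sqrt K,$$
which gives the result.
\end{proof}

\subsection{Piecing together}

\begin{theorem}\label{T:universal}
Suppose that $q$ has at least three nonzero coefficients. There are numbers $J,C$ and real polynomials $\tilde Q_1,\dots,\tilde Q_{r^2}$ in $J$ variables, depending only on $\phi$ and $I$, with the following property. For $s\ge2$ and each formula $f$ of depth at most $\log_2s$, there are affine functions $\lambda_1,\dots,\lambda_J$ which map the Boolean inputs into $I'$, at most $s^C$ real numbers $\theta_l$ with $|\theta_l|\le2^{s^C}$, and a number $\tau\ge2^{-s^C}$, such that
\begin{equation}\label{test}
\max_{i,l}\Big\langle\theta_l\,\tilde Q_i\big(\phi(\lambda_1(\xi)),\dots,\phi(\lambda_J(\xi))\big)\Big\rangle\quad
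\begin{cases}\le\tau,&f(\xi)=0,\\ \ge7\tau,&f(\xi)=1.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $t:=(q_0,\dots,q_r)$, and let $T_0(X),T_1(X)$ be the cascade matrices with indeterminates $X_j$ in place of $q_j$. By Theorem \ref{T:group}, there is an element $v$ of the $d(r)$-th derived subgroup of the free group on two letters with $v(T_0,T_1)\ne\Id$. Take an entry of $v(T_0(X),T_1(X))-\Id$ which is nonzero at $t$. Multiplying it by a high power of $\det T_0(X)\det T_1(X)$ gives an integer polynomial $\Delta$, divisible by both determinants, with $\Delta(t)\ne0$. If $\Delta(\bar t)\ne0$ in any field, then $T_0(\bar t)$ and $T_1(\bar t)$ are invertible, and they generate a nonsolvable group by the theorem of Zassenhaus.

Take $\F$ and $\bar t$ from Lemma \ref{L:special}, with $C_0$ to be fixed below. Let $p$ be the characteristic of $\F$, and put $Y:=s\log_2|\F|$. Apply Lemma \ref{L:program} to $T_0(\bar t),T_1(\bar t)$, and define
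$$h_{i,\xi}(X):=Q_i\big(T_{w^1(\xi)}(X),\dots,T_{w^{J_1}(\xi)}(X)\big).$$
Then $f(\xi)=0$ exactly when all $h_{i,\xi}(\bar t)$ vanish. An entry of $T_w(X)$ has degree at most $|w|$ and norm at most $r^{|w|}$. So the sizes of the $h_{i,\xi}$ are bounded by an integer $D\le Y^{O(1)}$. The letters of a program are affine in $\xi$. Hence Lemma \ref{L:sample} gives
$$h_{i,\xi}(t)=\tilde Q_i\big(\phi(\lambda_1(\xi)),\dots,\phi(\lambda_J(\xi))\big),$$
with $J=J_0J_1$ and with $\tilde Q_i$ and $\lambda_\nu$ as in the statement.

Let $\chi_l:\F\to\Z/p\Z$ be the coordinate functionals of a basis of $\F$, and put $\tau:=1/(8p)$ and $\e:=2^{-D}\tau$. For each $l$, we apply Lemma \ref{L:kronecker} to
$$\omega_\alpha:=t^\alpha,\qquad\beta_\alpha:=\chi_l(\bar t^{\,\alpha})/p,$$
where $\alpha$ ranges over the $M\le(D+1)^{r+1}$ multi-indices of degree at most $D$. The polynomials $\sum k_\alpha X^\alpha$ with $\|k\|_\infty\le K$ have size at most $Y^{O(1)}$, with an exponent depending only on $r$. We take this exponent as $C_0$. Lemma \ref{L:special} then supplies the hypothesis of Lemma \ref{L:kronecker} with $\eta=2^{-s^{O(1)}}$, and it also gives $Y\le s^{O(1)}$.

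We obtain numbers $|\theta_l|\le2^{s^{O(1)}}$. Summing over the monomials of $h_{i,\xi}$ yields
$$\big\langle\theta_lh_{i,\xi}(t)-\chi_l(h_{i,\xi}(\bar t))/p\big\rangle\le2^D\e=\tau.$$
If $f(\xi)=0$, all the residues $\chi_l(h_{i,\xi}(\bar t))$ are zero. If $f(\xi)=1$, one of them is not, and the corresponding fraction is at distance at least $1/p=8\tau$ from $\Z$. This proves \eqref{test}.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

Parts (i) and (ii) were proved in \S\ref{S:upper}. For (iii), let $f$ be a formula of depth at most $\log_2s$. By Theorem \ref{T:universal} and \S\ref{S:circuits}, there is a constant $C'$ such that a threshold circuit of bounded depth and size $s^{O(1)}$ finds $f(\xi)$ from approximations of the numbers $\phi(\lambda_\nu(\xi))$ to accuracy $2^{-s^{C'}}$. It remains to produce these approximations.

Let $n:=s^C$, with $C$ a large integer. Since $f$ has at most $s$ variables, the set $Z\subset I'$ of all points $\lambda_\nu(\xi)$ has at most $J2^s$ elements. We average $\sum_{x\in Z}|\phi-S_n|(x+y)$ over $y\in[0,2^{-n/2}]$ and use the H\"older continuity of $\phi$. This gives one $y$ such that
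$$|S_n(x+y)-\phi(x)|\le J2^{s-n/2}+O(2^{-\kappa n/2})\le2^{-s^{C'}-1},\qquad x\in Z.$$

If $L_n>\log_2n$, the formula itself is the required circuit. Otherwise, by the growth condition on tame activations, all values in the network are bounded on $[0,1]$ by a number whose logarithm is $2^{O(L_n)}n^{O(1)}=n^{O(1)}$. On this range, each layer has Lipschitz constant $2^{n^{O(1)}}$. So we can evaluate $S_n(\lambda_\nu(\xi)+y)$ to accuracy $2^{-n}$ while rounding all parameters and intermediate values to $n^{O(1)}$ bits. Each layer is then carried out by a threshold circuit of bounded depth and size $n^{O(1)}$. The whole circuit has size $s^{O(1)}$ and depth $O(L_n)$. \hfill$\Box$

\begin{remark}\label{R:barrier}
By \eqref{cascade}, polynomial-size Boolean circuits compute $\phi(x_w+j)$ to $n$ bits from $w\in\{0,1\}^{O(n)}$. It has not been ruled out that every sequence of polynomial-size circuits can be replaced by one in $\TC$. In that case, Lemma \ref{L:bits} would give bounded depth for every $\phi$, since a threshold gate takes two ReLU nodes. An unconditional form of Corollary \ref{C:main} would therefore separate $\TC$ from $\mathrm{P/poly}$.
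\end{remark}

\section{Relation to wavelets and subdivision}\label{S:wavelets}

Compactly supported wavelets, and limits of subdivision with finitely many control points, are up to dilation finite sums $g=\sum_{j\ge j_0}a_j\phi(\cdot-j)$ with $a_{j_0}\ne0$. The upper bounds pass to $g$ by linearity. The lower bound passes to $g$ because $g=a_{j_0}\phi(\cdot-j_0)$ on $[j_0,j_0+1]$. Thus Corollary \ref{C:main} holds with $g$ in place of $\phi$, and we only have to compute reduced symbols.

\begin{cor}
Let $\phi$ be a real Daubechies scaling function whose wavelet has $M\ge2$ vanishing moments, with any choice of spectral factor. If $M=2$, then Theorem \ref{T:main}{\rm(i)} applies. If $M\ge3$, then Theorem \ref{T:main}{\rm(iii)} applies.
\end{cor}

\begin{proof}
By \cite[Chapter 6]{D}, we have $c(z)=(1+z)^Ma(z)$, where $\deg a=M-1$ and
$$|a(e^{\mathrm i\vartheta})|^2=4^{1-M}\sum_{j<M}\binom{M-1+j}{j}\sin^{2j}\frac\vartheta2,\qquad c(z)c(1/z)+c(-z)c(-1/z)=4.$$
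By the first identity, $a$ has no zero on the unit circle. By the second, $a(z)$ and $a(-z)$ are coprime. Lemma \ref{L:reduce} gives $P=(1-z)^M$ and $q=a$. For $M=2$, this polynomial has two terms. If it had two terms for some $M\ge3$, then $|a(e^{\mathrm i\vartheta})|$ would have period $2\pi/(M-1)\le\pi$. This is impossible, because it is strictly increasing on $[0,\pi]$.
\end{proof}

For $M=2$, the recursion behind \eqref{derham} reflects the simultaneous triangular form of the cascade matrices used in \cite{DL}. Theorem \ref{T:group} shows that no such form exists for $M\ge3$.

Subdivision schemes for curve design usually have symmetric masks, and for these the classification is especially simple.

\begin{cor}
If $c_j=c_{N-j}$ for all $j$, then either $\phi$ is a spline with integer knots and Theorem \ref{T:main}{\rm(i)} applies, or Theorem \ref{T:main}{\rm(iii)} applies.
\end{cor}

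\begin{proof}
Reverse the order of the coefficients in $c(z)P(z)=q(z)P(z^2)$. By the uniqueness of $P$, we find that $q$ is symmetric. If $q$ had exactly two terms, it would be $\alpha(1+z^r)$, which is reduced by $1-z^r$. So $q$ is constant or has at least three terms. If it is constant, then $F$ is a polynomial on $[0,\infty)$ by Lemma \ref{L:F}, and $\phi=\sum_jP_jF(\cdot-j)$ is a spline.
\end{proof}

For example, the four-point interpolatory scheme has reduced symbol $(-1+4z-z^2)/16$. Unless $\TC=\NC$, its basic limit function requires unbounded depth in the sense of Corollary \ref{C:main}. We do not know the corresponding criterion on the mask for other dilation factors or for nonseparable multivariate refinement.

\end{document}
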